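# One Switch Suffices: Minimax Online-to-Batch Conversion for Non-Stationary Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a regret bound can be converted into a forecasting guarantee for a non-stationary non-mixing process. The conversion of Kuznetsov and Mohri (2016) pays for a discrepancy over sequences of hypotheses that may change in every round, and for the distance between its sample weights and the uniform ones. We give a conversion, for any bounded convex loss and any online algorithm, that removes the second cost and needs the discrepancy only over sequences with $K$ switches, for any $K\ge1$. If that discrepancy is at most $D$ and the regret after $k$ rounds is at most $R(k)$, we show that the minimax excess risk with $T$ equally weighted observations is of order $D+\min_{k\le T}\{kD/K+R(k)/k\}$. This holds for every concave $R$. For square-root regret, the rate is $D+(D/K)^{1/3}+T^{-1/2}$, and it is attained with high probability without knowledge of $D$ or $K$. Up to a logarithm, the cube root is necessary even for Lipschitz convex losses in the Euclidean ball. With no switch, no nontrivial guarantee is possible.

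**Keywords:** time series prediction, online-to-batch conversion, discrepancy, regret, minimax rates, non-stationary, non-mixing.

## 1. Introduction

Forecasts of demand, prices or weather are learned from a single history, whose distribution changes and whose observations depend on one another. Such a history is useful only to the extent that it resembles the moment being predicted. For processes that are neither stationary nor mixing, this resemblance is commonly measured by a *discrepancy* between the conditional risk at time $T+1$ and the past conditional risks, weighted by a probability vector $\mathbf q$.

Two kinds of guarantee are available. The first rests on uniform convergence (Kuznetsov and Mohri, 2015, 2020). Its discrepancy involves one fixed hypothesis, so deviations at different times can cancel. It also requires the loss class to have small sequential complexity. That requirement fails for some basic problems with small regret, such as Lipschitz convex learning in high dimension (Shalev-Shwartz et al., 2010; Feldman, 2016).

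The second kind rests on regret. Extending Cesa-Bianchi et al. (2004) and Mohri and Muñoz Medina (2012), Kuznetsov and Mohri (2016, Theorem 2) bound the excess risk of the $\mathbf q$-average of an online algorithm's hypotheses. For a convex loss bounded by $M$, fixed competitors and cumulative regret at most $R(T)$, their bound reads

$$
2\operatorname{disc}(\mathbf q)+\frac{R(T)}{T}+M\|\mathbf q-\mathbf u\|_1+O\Big(M\|\mathbf q\|_2\sqrt{\log(2/\delta)}\Big),\tag{1}
$$

where $\mathbf u$ is the uniform vector. Here $\operatorname{disc}(\mathbf q)$ is a supremum over *sequences* of hypotheses. A sequence can follow every fluctuation of the process, so the cancellation is lost. In addition, the third term makes (1) vacuous when $\mathbf q$ is far from uniform.

Later work has pursued other questions. Zimin and Lampert (2018) minimize conditional risks using bounds on pairwise discrepancies. Mazzetto and Upfal (2023) and Huang and Wang (2025) select a window under unknown drift, for independent data. Chatterjee et al. (2024) and Abélès et al. (2025) continue the study of conversions for mixing processes begun by Agarwal and Duchi (2013). Brock and Nagler (2026a,b) obtain fast rates and finer drift terms for weighted risk minimization, under conditions on dependence, complexity and curvature.

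Does a regret bound give a guarantee in terms of the discrepancy for fixed hypotheses? If it does not, how much larger must the discrepancy be, and what rate is then possible? To our knowledge these questions have been open. We answer them using $\operatorname{disc}_K(\mathbf q)$, the discrepancy over sequences with at most $K$ switches.

We construct one predictor whose excess risk is at most a constant times

$$
\min_{K\ge1}\ \min_{1\le k\le\|\mathbf q\|_2^{-2}}\Big\{\Big(1+\frac kK\Big)\operatorname{disc}_K(\mathbf q)+\frac{R(k)}k\Big\},\tag{2}
$$

plus a confidence term. No stability, smoothness or mixing condition is used. We then prove that, for uniform weights, this trade-off is optimal up to absolute constants for every $K\ge1$ and every concave regret bound. For $K=0$, every learner can be forced to have constant excess risk, even with zero discrepancy and bounded regret.

Section 2 fixes the notation. Section 3 gives the conversion and the lower bounds. Section 4 applies them to discounted samples and recurring regimes, including an example in which the predictor of (1) is inconsistent and ours is consistent.

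## 2. Learning scenario

The learner observes $Z_1,\dots,Z_T$ from an arbitrary process with values in $\mathcal Z$. It selects a hypothesis from a convex set $H$ and competes with a subset $H^*\subseteq H$. The loss $L\colon H\times\mathcal Z\to[0,M]$ is convex in its first argument. Let $P_t$ be the conditional law of $Z_t$ given $Z_1,\dots,Z_{t-1}$. The path-dependent risk and excess risk are

$$
\mathcal L_t(h)=\int L(h,z)\,P_t(dz),\qquad \mathcal E(h)=\mathcal L_{T+1}(h)-\inf_{h^*\in H^*}\mathcal L_{T+1}(h^*).
$$

As usual, suprema and approximate minimizers are assumed measurable. We write $C$ and $c_0$ for positive absolute constants.

We are given a deterministic online algorithm $\mathcal A$, which chooses $g_i\in H$ from $z_1,\dots,z_{i-1}$. We say that it has *regret $R$* if, for every $k$ and every input sequence,

$$
\sum_{i=1}^kL(g_i,z_i)-\inf_{h\in H^*}\sum_{i=1}^kL(h,z_i)\le R(k).
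$$

The function $R\colon[0,\infty)\to[0,\infty)$ is concave and nondecreasing, so $R(k)/k$ is nonincreasing.

Fix a deterministic probability vector $\mathbf q$ on $[T]$. Put $n=\|\mathbf q\|_2^{-2}$, $q(I)=\sum_{t\in I}q_t$ and $\Delta_t=\mathcal L_{T+1}-\mathcal L_t$. For an integer $K\ge0$, define the random variable

$$
\operatorname{disc}_K(\mathbf q)=\sup\Big\{\Big|\sum_{t=1}^Tq_t\Delta_t(h_t)\Big|\ :\ h_1,\dots,h_T\in H,\ \ \#\{t:h_t\ne h_{t+1}\}\le K\Big\}.
$$

It is nondecreasing in $K$. The case $K=0$ is the two-sided form of the discrepancy of Kuznetsov and Mohri (2015). The case $K=T-1$ is the discrepancy in (1), up to a shift of the time index.

Kuznetsov and Mohri (2016) also allow the supremum to be restricted to sequences available to $\mathcal A$. Lemma 2 below retains that refinement, and Section 4.2 shows that it does not yield (2). They further allow penalized sequences of competitors. We use fixed competitors, since with a nonnegative penalty no sequence improves on the best fixed hypothesis at time $T+1$.

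## 3. Theory

Section 3.1 proves the learning guarantee and Section 3.2 its optimality. Section 3.3 treats Euclidean problems.

### 3.1. Conversion by thinning

For an interval $I\subseteq[T]$, let

$$
\omega(I)=\sup_{h,h'\in H}\sum_{t\in I}q_t\big(\Delta_t(h)-\Delta_t(h')\big)\ \ge0.
$$

**Lemma 1** *If $I$ is a prefix or suffix of $[T]$, then $\omega(I)\le2\operatorname{disc}_1(\mathbf q)$. If $J_1,\dots,J_m$ are consecutive intervals partitioning an interval, then for every $K\ge1$,*

$$
\sum_{i=1}^m\omega(J_i)\le4\lceil m/K\rceil\operatorname{disc}_K(\mathbf q).
$$

**Proof** Consider a partition of $[T]$ into at most $K+1$ intervals. Choosing a pair $h,h'$ on each interval produces two sequences with at most $K$ switches. Hence the values of $\omega$ on the partition sum to at most $2\operatorname{disc}_K(\mathbf q)$. This gives the first claim.

For the second, by grouping the intervals we may assume $m\le K$. Let $P$ and $Q$ be the parts of $[T]$ before $J_1$ and after $J_m$. We have $\omega(J_1)\le\omega(P\cup J_1)+\omega(P)$. Apply the preceding bound to the partition $P\cup J_1,J_2,\dots,J_m,Q$, and the first claim to $P$. ■

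To make $\mathcal A$ switch rarely, we show it a random subsample. This device is familiar from label-efficient prediction (Cesa-Bianchi et al., 2005) and from the lazy learner of Alon et al. (2021). We then average over subsamples, so that the stochastic error is governed by the whole sample.

Fix an interval $I$ and numbers $p_t\in[0,1]$, $t\in I$, with sum $s>0$. Draw independent Bernoulli variables $B_t$ with means $p_t$, independently of the data. Pass $Z_t$ to $\mathcal A$ exactly when $B_t=1$, and let $g_t$ now denote the hypothesis that $\mathcal A$ holds just before time $t$. With $\mathbb E_B$ denoting expectation over these coins alone, set

$$
h_{\mathbf p}=\frac1s\sum_{t\in I}p_t\,\mathbb E_B[g_t].
$$

**Lemma 2** *Let $h^\circ\in H^*$ be determined by the observations preceding $I$. Then*

$$
\mathcal L_{T+1}(h_{\mathbf p})-\mathcal L_{T+1}(h^\circ)\le\frac{R(s)}s+\frac1s\,\mathbb E_B\sum_{t\in I}p_t\big(\Delta_t(g_t)-\Delta_t(h^\circ)\big)+X,
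$$

*where $\mathbb E X=0$ and, for each $\delta\in(0,1)$, $X\le s^{-1}M\|\mathbf p\|_2\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$.*

**Proof** Let $N=\sum_tB_t$ and $Y_t=\mathbb E_B L(g_t,Z_t)-L(h^\circ,Z_t)\in[-M,M]$. Given the data, $B_t$ is independent of $g_t$. The regret bound and the concavity of $R$ therefore give

$$
\sum_tp_tY_t=\mathbb E_B\sum_tB_t\big(L(g_t,Z_t)-L(h^\circ,Z_t)\big)\le\mathbb E_BR(N)\le R(s).
$$

The conditional mean of $Y_t$ given the past is $\bar Y_t=\mathbb E_B\mathcal L_t(g_t)-\mathcal L_t(h^\circ)$. Put $X=s^{-1}\sum_tp_t(\bar Y_t-Y_t)$. It has mean zero, and the Azuma–Hoeffding inequality gives its tail bound. By convexity, $\mathcal L_{T+1}(h_{\mathbf p})\le s^{-1}\sum_tp_t\mathbb E_B\mathcal L_{T+1}(g_t)$. Substituting $\mathcal L_{T+1}=\mathcal L_t+\Delta_t$ completes the proof. ■

**The conversion.** Suppose $n\ge64$, so that every $q_t\le1/8$. Let $I_0$ be the shortest prefix and $I_2$ the shortest suffix of weight at least $1/8$. Each has weight less than $1/4$, so the interval $I_1$ between them has weight more than $1/2$.

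1. For real $k\in[1,n]$, let $h^{(k)}=h_{\mathbf p}$ with $I=I_1$ and $p_t=\min\{1,kq_t\}$.
2. For $j=0,\dots,\lfloor\log_2n\rfloor$, put
$$
k_j=2^{-j}n,\qquad\delta_j=\frac{\delta}{2(j+1)(j+2)},\qquad\operatorname{pen}_j=6M\|\mathbf q\|_2\sqrt{\log(2/\delta_j)}.
$$
3. Return the candidate $\widehat h=h^{(k_j)}$ that minimizes $q(I_2)^{-1}\sum_{t\in I_2}q_tL(h^{(k_j)},Z_t)+\operatorname{pen}_j$.

If $n<64$, let all these predictors be the initial hypothesis of $\mathcal A$. Step 3 is penalized validation in the manner of Cesa-Bianchi et al. (2004). The prefix $I_0$ is set aside because the best competitor at time $T+1$ depends on the whole path, whereas Lemma 2 needs one that is determined before training.

The following is our main learning guarantee.

**Theorem 3** *Let $L$ be convex and bounded by $M$, and let $\mathcal A$ have regret $R$. The following statements hold for every process and every probability vector $\mathbf q$.*

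*(a) For all $K\ge1$ and $k\in[1,n]$,*

$$
\mathbb E\,\mathcal E(h^{(k)})\le C\Big[\Big(1+\frac kK\Big)\mathbb E\operatorname{disc}_K(\mathbf q)+\frac{R(k)}k\Big].
$$

*(b) For $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $K\ge1$ and $k\in[1,n]$,*

$$
\mathcal E(\widehat h)\le C\Bigg[\Big(1+\frac kK\Big)\operatorname{disc}_K(\mathbf q)+\frac{R(k)}k+M\|\mathbf q\|_2\sqrt{\log\frac{\log_2(4n/k)}\delta}\,\Bigg].
$$

**Proof** The regret bound for one round shows that the initial hypothesis has excess risk at most $R(1)$. If $n<64$, this is at most $64R(k)/k$, and both claims follow. Assume $n\ge64$ and write $D_K=\operatorname{disc}_K(\mathbf q)$.

*The competitor.* Fix $\alpha>0$. Let $h^\circ$ minimize $q(I_0)^{-1}\sum_{t\in I_0}q_t\mathcal L_t$ over $H^*$ to within $\alpha$. It is determined before $I_1$, and Lemma 1 gives

$$
\mathcal E(h^\circ)\le\alpha+\omega(I_0)/q(I_0)\le\alpha+16D_1.
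$$

*The truncation.* Since $(a-1)_+\le a^2/4$ and $k\le n$,

$$
k\ \ge\ s\ \ge\ k\,q(I_1)-k^2\|\mathbf q\|_2^2/4\ \ge\ k/4.
$$

Thus $R(s)/s\le4R(k)/k$ and $\|\mathbf p\|_2/s\le4\|\mathbf q\|_2$.

*The discrepancy.* Cut $I_1$ just before and just after each of the $N$ selected times. This creates at most $2N+1$ intervals, and $g_t$ is constant on each. On a selected singleton, $p_t\le kq_t$. On any other interval, $p_t=kq_t$, because times with $kq_t\ge1$ are always selected. So each interval $J$ contributes at most $k\,\omega(J)$ to the sum in Lemma 2. By Lemma 1 and $\lceil(2N+1)/K\rceil\le1+2N/K$, the expectation of that sum is at most $4k(1+2k/K)D_K$. Combining the three estimates gives, for all $K\ge1$,

$$
\mathcal E(h^{(k)})\le32\Big(1+\frac kK\Big)D_K+\frac{4R(k)}k+X_k+\alpha,\tag{3}
$$

where $X_k$ is the variable of Lemma 2. Taking expectations and letting $\alpha\to0$ proves (a).

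*The validation.* Take $\alpha=M\|\mathbf q\|_2$. Let $V=q(I_2)^{-1}\sum_{t\in I_2}q_t\mathcal L_t$, and let $\widehat V$ be its empirical counterpart in Step 3. The candidates are determined before $I_2$, and $\sum_j\delta_j\le\delta/2$. By Lemma 2 and the Azuma–Hoeffding inequality, with probability at least $1-\delta$, for every $j$,

$$
X_{k_j}\le\operatorname{pen}_j\qquad\text{and}\qquad|\widehat V(h^{(k_j)})-V(h^{(k_j)})|\le\operatorname{pen}_j.
$$

On this event, the selection rule gives $V(\widehat h)\le V(h^{(k_j)})+2\operatorname{pen}_j$ for every $j$. Since $\omega(I_2)/q(I_2)\le16D_1$,

$$
\mathcal E(\widehat h)\le\mathcal E(h^{(k_j)})+2\operatorname{pen}_j+16D_1.
$$

Given $k$, choose $j=\lfloor\log_2(n/k)\rfloor$. Then $k\le k_j<2k$, so $R(k_j)/k_j\le R(k)/k$. Also $\log(2/\delta_j)\le4\log((j+2)/\delta)$ and $j+2\le\log_2(4n/k)$. Applying (3) at $k_j$ proves (b). ■

The theorem recovers the guarantee (1) up to a constant factor, for all its weight vectors at once. To see this, apply (b) with weights $\mathbf u$ and $k=K=T$, and use

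$$
\operatorname{disc}_{T-1}(\mathbf u)\le\operatorname{disc}_{T-1}(\mathbf q)+M\|\mathbf q-\mathbf u\|_1,\qquad\|\mathbf u\|_2\le\|\mathbf q\|_2.
$$

For square-root regret, the iterated logarithm disappears.

**Corollary 4** *Let $R(k)=\rho\sqrt k$ with $\rho\ge M$. With probability at least $1-\delta$,*

$$
\mathcal E(\widehat h)\le C\inf_{K\ge1}\Big\{\operatorname{disc}_K(\mathbf q)+\Big(\frac{\rho^2\operatorname{disc}_K(\mathbf q)}K\Big)^{1/3}\Big\}+C\|\mathbf q\|_2\Big(\rho+M\sqrt{\log(1/\delta)}\Big).
$$

**Proof** Take $k=\min\{n,(\rho K/D_K)^{2/3}\}$, which is at least $1$ because $D_K\le M$. Then $kD_K/K\le\rho/\sqrt k\le(\rho^2D_K/K)^{1/3}+\rho\|\mathbf q\|_2$. Since $\log\log_2(4n/k)\le n/k$, the iterated logarithm contributes at most $M/\sqrt k$. ■

In an implementation, $\mathbb E_B$ can be replaced by an average over $\lceil n\rceil$ independent runs. Hoeffding's inequality, applied to $s^{-1}\sum_tp_t\mathcal L_{T+1}(g_t)\in[0,M]$ given the data, shows that only the constant in (b) changes. For a non-convex loss, the theorem applies to randomized predictors: the expected loss is linear in a mixture of hypotheses, and passing to mixtures leaves $\operatorname{disc}_K$ unchanged.

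### 3.2. Optimality

The factor $k/K$ might appear to be a defect of thinning. We show that no learner avoids it. The construction builds on an idea of Shalev-Shwartz et al. (2010) and Feldman (2016): among exponentially many constraints, one that is present with high probability may never be sampled. We nest $\ell$ rounds of this effect so that their contributions to the discrepancy telescope.

**Lemma 5** *Let $T$ be even and let $1\le\ell\le T/2$ be an integer. There are a finite-dimensional problem $(H,H^*,L)$, with $L$ convex and $M=1$, and a finite family of processes such that:*

*(i) some online algorithm has regret $2\min\{k,\ell\}$;*

*(ii) every process in the family satisfies $\operatorname{disc}_K(\mathbf u)\le10K/\ell$ on every path, for all $K\ge1$;*

*(iii) every learner, possibly randomized, has expected excess risk at least $1/12$ on some process in the family.*

**Proof** *Hypotheses.* Write $T/2=m_1+\dots+m_\ell$ with integers $1\le m_j\le T/\ell$. Put $d_0=0$ and $d_j=m_1+\dots+m_j$. Take a complete tree of depth $T/2$ in which each internal node has $b=\ell+1$ children. Call the nodes at depths $d_0,\dots,d_\ell$ *checkpoints*.

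Let $U$ be the set of labelings of the leaves by $\{0,1,*\}$, and let $W\subset U$ be the labelings without stars. A leaf is *outside* a node $v$ if it is not in the subtree of $v$. For $w\in W$, let $w^v$ be obtained from $w$ by starring all leaves in that subtree, and put

$$
S(v,w)=\{\sigma\in U:\sigma\text{ agrees with }w\text{ outside }v\}.
$$

For $x\in\mathbb R_+^U$ write $x(S)=\sum_{\sigma\in S}x_\sigma$, and let $e_\sigma$ denote a coordinate vector. Define

$$
H=\{x\in\mathbb R_+^U:1/3\le x(U)\le1\},\qquad H^*=\{e_w:w\in W\}.
$$

*Losses.* There are three types of observation.

- A *key* $(v,w^v)$, with $v$ a checkpoint, has loss $x(U\setminus S(v,w))$. The key at the root has zero loss.
- An *answer* $w\in W$ has loss $x(U\setminus\{w\})$.
- A *probe* $(v,w^v)$, with $v$ at a depth in $(d_{j-1},d_j]$, has loss
$$
\max_{c,w'}\ x\big(S(c,w')\setminus\{w'\}\big).
$$
Here $c$ ranges over the nodes of depth $d_j$ that are not in the subtree of $v$ but share its ancestor at depth $d_{j-1}$. The labeling $w'$ ranges over the elements of $W$ that agree with $w$ outside $v$. Call these pairs *admissible*.

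All losses are convex, positively homogeneous, $[0,1]$-valued on $H$, and $\{0,1\}$-valued on coordinate vectors.

*Processes.* There is one process for each $w\in W$. A walk starts at the root $v_0$. Stage $j\in[\ell]$ has $2m_j$ rounds. In each of the first $m_j$, the walk moves to a uniformly random child $v$, and the probe $(v,w^v)$ is observed. The walk thus reaches a checkpoint $v_j$. In each of the other $m_j$ rounds, the key $(v_j,w^{v_j})$ is observed. Finally, $Z_{T+1}$ is the answer $w$ or the root key, with equal probabilities. Hence

$$
\mathcal E(x)=\mathcal L_{T+1}(x)=\tfrac12\big(x(U)-x_w\big).
$$

*Proof of (iii).* Draw $w$ uniformly. The sample is a function of the walk and of the labels outside the leaf $v_\ell$, and it reveals both. Given the sample, $w$ is therefore uniform on two labelings. For the learner's output $x$, the conditional mean of $x_w$ is at most $x(U)/2$. Its expected excess risk is at least $\mathbb E\,x(U)/4\ge1/12$.

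*Proof of (ii).* Fix $w$, a path and $x\in H$. The numbers $a_j=x(S(v_j,w))$ satisfy $1\ge a_0\ge\dots\ge a_\ell\ge x_w$. We claim that, in each probe round $t$ of stage $j$,

$$
(1-1/b)(a_j-x_w)\ \le\ \mathcal L_t(x)\ \le\ a_{j-1}-x_w.\tag{4}
$$

The risk $\mathcal L_t$ averages over the $b$ possible next nodes $v$. For $b-1$ of them, the subtree of $v$ does not contain the realized node $v_j$, so $(v_j,w)$ is admissible. This proves the lower bound.

For the upper bound, take any possible $v$ and any admissible $(c,w')$. Both $v$ and $c$ descend from $v_{j-1}$, so $S(c,w')\subseteq S(v_{j-1},w)$. Their subtrees are disjoint, so $w'$ agrees with $w$ on the subtree of $c$. Consequently $w\in S(c,w')$ only if $w=w'$. Thus $S(c,w')\setminus\{w'\}\subseteq S(v_{j-1},w)\setminus\{w\}$, which proves (4).

In a key round of stage $j$, $\mathcal L_t(x)=x(U)-a_j$. Together with (4), this gives

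$$
-\frac{m_j}b\ \le\ \sum_{t\in\text{stage }j}\big(\mathcal L_t(x)-\mathcal L_{T+1}(x)\big)\ \le\ m_j(a_{j-1}-a_j).
$$

We have $\sum_jm_j/b\le T/\ell$ and $\sum_jm_j(a_{j-1}-a_j)\le T/\ell$. An interval $I$ consists of complete stages and at most two partial stages, each of length at most $2T/\ell$. Hence $|\sum_{t\in I}\Delta_t(x)|\le5T/\ell$, and $\operatorname{disc}_K(\mathbf u)\le5(K+1)/\ell\le10K/\ell$.

*Proof of (i).* An *expert* is a labeling $w^v$ with $v$ at depth $d_j$, which has rank $j$, or an element of $W$, which has rank $\ell+1$. An expert *covers* $\tau\in W$ if it agrees with $\tau$ at all its unstarred leaves. A labeling $\sigma$ *errs* on $z$ if $L(e_\sigma,z)=1$.

Suppose that an expert $\sigma$ errs on $z$ and covers some $\tau\in W$ that does not. We claim that one expert of higher rank, its *successor*, covers every such $\tau$. Since $\sigma\ne\tau$, we have $\sigma=\tau^{v'}$ for a checkpoint $v'$. There are three cases.

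- If $z$ is an answer $w$, then $\tau=w$. Take $w$ as the successor.
- If $z$ is a probe, fix an admissible pair with $\sigma\in S(c,w')\setminus\{w'\}$. Then $\sigma$ has no star outside $c$, so $\tau\in S(c,w')$. Since $\tau$ does not err, $\tau=w'$. Take $w'$.
- If $z$ is a key $(v,w^v)$, then $\tau\in S(v,w)$ and $\sigma\notin S(v,w)$. So $v'$ is not in the subtree of $v$. If $v$ is a proper descendant of $v'$, take $w^v$. Otherwise the two subtrees are disjoint, so $\sigma$ and $w^v$ together determine $\tau$. Take $\tau$.

We now use a weighted majority scheme with splitting (Littlestone and Warmuth, 1994; Auer and Long, 1999). Keep a weighted list of experts, initially the all-star labeling with weight $1$. Play one third of the weighted average of their coordinate vectors. After each observation, replace every erring expert by a copy of itself and by its successor, if it has one. Give each a quarter of the old weight.

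Let $f_i$ be the fraction of the weight that errs in round $i$. By convexity and homogeneity, our loss is at most $f_i/3$. The total weight is multiplied by at most $1-f_i/2$.

Fix $\tau\in W$ with $E$ errors, and follow one line of experts. When the current expert errs, keep its copy if $\tau$ also errs, and take its successor otherwise. This line always covers $\tau$ and is split at most $E+\ell+1$ times. Therefore

$$
4^{-(E+\ell+1)}\le\exp\Big(-\tfrac12\sum_if_i\Big).
$$

Since $2\log4<3$, our total loss is at most $E+\ell+1$. The regret is thus at most $\ell+1\le2\ell$, and it is trivially at most $k$. ■

To state the minimax result, normalize $M=R(1)=1$ and define

$$
\mathfrak M_K(R,D,T)=\sup_{(H,H^*,L)}\ \inf_{\text{learner}}\ \sup_{\text{process}}\ \mathbb E\,\mathcal E.
$$

The outer supremum is over problems with a convex $[0,1]$-valued loss that admit an online algorithm with regret $R$. The inner one is over processes with $\operatorname{disc}_K(\mathbf u)\le D$ almost surely. The learner is any randomized map from samples to $H$. It may know the problem, $K$ and $D$, and need not use the online algorithm.

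**Theorem 6** *Let $T$ be even, $D\in[0,1]$, and $R$ nonnegative, concave and nondecreasing with $R(1)=1$. For every $K\ge1$, up to absolute constant factors,*

$$
\mathfrak M_K(R,D,T)\ \asymp\ D+\min_{1\le k\le T}\Big\{\frac{kD}K+\frac{R(k)}k\Big\}.
$$

*In contrast, $\mathfrak M_0(R,0,T)\ge1/48$.*

**Proof** The upper bound is Theorem 3(a). For the lower bounds we use three families of problems, and the inequality $(R(\ell)/\ell)\min\{k,\ell\}\le R(k)$.

First, multiply the loss of Lemma 5 by $\min\{R(\ell)/(2\ell),D\ell/(10K)\}$. The regret is then at most $R$ and the discrepancy at most $D$. For every integer $1\le\ell\le T/2$, this gives

$$
\mathfrak M_K\ge\tfrac1{120}\min\{R(\ell)/\ell,\ D\ell/K\}.\tag{5}
$$

Next, let $H$ consist of the arrays $x\in[0,1]^{[N]\times\{0,1\}}$ with $x_{i,0}+x_{i,1}\ge1/3$ for every $i$. Let $H^*$ consist of those whose rows are coordinate vectors. The observation $(i,y)$ has loss $x_{i,1-y}$, and a null observation has zero loss. Consider the algorithm that puts mass $1/3$ on the label last seen at each $i$, and on label $0$ initially. Apart from the first visit to each $i$, it errs only when the label changes. Each change can be charged to an error of the competitor, and each such error is charged at most twice. The regret is therefore at most $\min\{k,N\}/3$. Draw $w\in\{0,1\}^N$ uniformly.

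- Let $N=2T$, and let the observations be i.i.d. pairs $(i,w_i)$ with $i$ uniform. The discrepancy is zero. At least half the labels are unseen, so the expected excess risk is at least $1/12$. Scaling by $R(T)/T$ gives $\mathfrak M_K\ge R(T)/(12T)$.
- Let $N=1$, let $Z_1,\dots,Z_T$ be null, and let $Z_{T+1}=(1,w_1)$. Scaling by $D$ gives $\mathfrak M_K\ge D/6$.

Let $\Phi$ be the minimum in the statement. If $D\ell/K<R(\ell)/\ell$ at $\ell=T/2$, then $\Phi\le4R(T)/T$. Otherwise, let $\ell$ be the least positive integer with $D\ell/K\ge R(\ell)/\ell$. Evaluating at $k=\max\{1,\ell-1\}$ gives $\Phi\le4R(\ell)/\ell$, and (5) applies. This proves the claim for $K\ge1$.

For $K=0$, use the construction of Lemma 5 with $\ell=1$, but draw $Z_{T+1}$ from $T^{-1}\sum_{t\le T}P_t$. Then $\operatorname{disc}_0(\mathbf u)=0$. By (4) with $b=2$, we have $\mathcal L_{T+1}(e_w)=0$ and

$$
\mathcal L_{T+1}(x)\ge\tfrac14(a_1-x_w)+\tfrac12\big(x(U)-a_1\big)\ge\tfrac14\big(x(U)-x_w\big).
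$$

The argument for (iii) gives expected excess risk at least $1/24$. Halving the loss makes the regret at most $\min\{k,1\}\le R(k)$. ■

For $R(k)=\sqrt k$, the rate is $D+(D/K)^{1/3}+T^{-1/2}$, which Corollary 4 attains adaptively. For bounded regret it is $D+(D/K)^{1/2}+T^{-1}$. With square-root regret, then, one switch is enough for consistency, while order $\min\{D^{-2},T\}$ switches suffice for the linear dependence on $D$ found in (1). When $D\ge T^{-1/2}$, that many are also necessary.

In the example for $K=0$, the target law equals the mixture of the past conditional laws. Hence no divergence between these two laws can, together with regret alone, control the excess risk. In particular, the total variation bound in Appendix B of Kuznetsov and Mohri (2016) should be read as a bound for constant sequences.

### 3.3. Euclidean problems

Lemma 5 uses a competitor set smaller than $H$, which is what allows it to cover every regret rate. The cube root also appears in the standard setting of online convex optimization.

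**Theorem 7** *Let $K\ge1$, $D\in(0,1]$, and let $T\ge4(K/D)^{2/3}$ be even. There are a polytope $H=H^*$ in a Euclidean unit ball and a convex $1$-Lipschitz loss with values in $[0,1]$ such that every learner has expected excess risk at least*

$$
c_0\,\frac{(D/K)^{1/3}}{\log(4/D)}
$$

*on some process with $\operatorname{disc}_K(\mathbf u)\le D$.*

The proof is in Appendix A. Online gradient descent has regret $O(\sqrt k)$ for such problems (Zinkevich, 2003), so the cube-root term of Corollary 4 is tight for them up to the logarithm. The dimension in the construction is very large. In fixed dimension, uniform convergence applies and $\operatorname{disc}_0$ suffices.

## 4. Applications

We describe two situations in which Theorem 3 is informative and (1) is not. In both, $R(k)=\rho\sqrt k$ with $\rho\ge M$, and $\delta$ is fixed.

### 4.1. Discounted samples

Let $q_t$ be proportional to $(1-1/m)^{T-t}$, with $2\le m\le T$. Then $\|\mathbf q\|_2^2\asymp1/m$. If $m=o(T)$, then $\|\mathbf q-\mathbf u\|_1\to2$, and (1) eventually exceeds the range of the loss. Corollary 4 with $K=\lceil m\rceil$ gives

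$$
\mathcal E(\widehat h)=O\big(\operatorname{disc}_{\lceil m\rceil}(\mathbf q)+\rho/\sqrt m\big).
$$

The online algorithm does not need to accept weighted examples.

### 4.2. Recurring regimes

Suppose that $[T]$ splits into cycles of length at most $p$. Within each cycle, suppose that the average of the $\mathcal L_t$ is uniformly within $\eta$ of $\mathcal L_{T+1}$. The cycles may be unknown, and both their boundaries and the order of the regimes inside them may depend on the data. This models a predictor that must serve a mixture of recurring conditions.

A sequence with $K$ switches is constant on all but $K$ cycles, so $\operatorname{disc}_K(\mathbf u)\le\eta+MKp/T$. Taking $k=K$ in Theorem 3 and optimizing gives

$$
\mathcal E(\widehat h)=O\Big(\eta+(\rho^2Mp/T)^{1/3}+\rho/\sqrt T\Big).\tag{6}
$$

Ordinary averaging can fail here. Let $H=H^*=[0,1]$, let $\sqrt T$ be a multiple of $15$, and take $p=15\sqrt T$. In each cycle, the loss is $(1-h)/4$ for $10\sqrt T$ rounds and then $h$ for $5\sqrt T$ rounds. At time $T+1$, these two losses have probabilities $2/3$ and $1/3$. Then $\eta=0$ and $\mathcal E(h)=h/6$.

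Projected gradient descent with step $T^{-1/2}$ reaches $h=1$ within $4\sqrt T$ rounds of the start of each cycle, and stays there for at least $6\sqrt T$ rounds. Its average iterate therefore has excess risk at least $1/15$, although its regret is $O(\sqrt T)$. No restriction of the discrepancy in (1) can repair this, because the predictor itself is inconsistent. Our conversion, applied to any algorithm with regret $O(\sqrt k)$, has excess risk $O(T^{-1/6})$ by (6).

## 5. Conclusion

A sublinear regret bound yields a forecasting guarantee for arbitrary processes once the discrepancy is small along sequences with one switch. The discrepancy for fixed hypotheses is not enough. For uniform weights, we determined the minimax rate for every number of switches and every concave regret bound. We have taken the weights as given and have not addressed the estimation of $\operatorname{disc}_K$. We also leave open whether the logarithm in Theorem 7 can be removed.

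## Appendix A. Proof of Theorem 7

We keep the notation of Lemma 5. The next lemma combines the standard product kernel for Hamming distance with interpolation at Chebyshev nodes.

**Lemma 8** *For every integer $r\ge1$ there are linearly independent unit vectors $\phi(\sigma)$, $\sigma\in U$, with the following property. If $S=S(c,w)$ for a checkpoint $c$, or if $S=\{w\}$, then some vector $\gamma_S$ satisfies*

$$
\|\gamma_S\|_2\le3r\sqrt{\ell+2},\qquad\big|\langle\gamma_S,\phi(\sigma)\rangle-\mathbf 1_{\sigma\in S}\big|\le2^{-r}\quad\text{for all }\sigma\in U.
$$

*The error is zero when $S$ is a singleton or $S=U$.*

**Proof** Let $Q$ be the Chebyshev polynomial of degree $2r$, with zeros $\theta_1,\dots,\theta_{2r}\in(-1,1)\setminus\{0\}$. Let $\lambda_i$ be the value at $0$ of the $i$th Lagrange polynomial for these nodes. We have $|Q(0)|=1$, $Q'(0)=0$ and $|Q'(\theta_i)|\ge2r$. Therefore

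$$
0<|\lambda_i|\le\frac1{2r|\theta_i|},\qquad\sum_i\theta_i^{-2}=-\frac{Q''(0)}{Q(0)}=4r^2.
$$

Put $s_i=\theta_i^2/2$. Interpolation is exact below degree $2r$, so $\sum_i\lambda_is_i^\nu=\mathbf 1_{\nu=0}$ for integers $0\le\nu<r$. For $\nu\ge r$, the bound on $\lambda_i$ gives $|\sum_i\lambda_is_i^\nu|\le2^{-r}$. Moreover,

$$
\Lambda:=\sum_i|\lambda_i|s_i^{-1/2}\le2\sqrt2\,r\le3r.
$$

Fix a depth $d_j$. Let $\sigma_c$ be the restriction of $\sigma$ to the leaves below a node $c$ of that depth. Take orthonormal vectors $f$ indexed by these restrictions and by an extra symbol $\varnothing$. For $s\in(0,1)$, define the unit vector

$$
\phi_s(\sigma)=\bigotimes_{c\text{ at depth }d_j}\big(\sqrt s\,f_\varnothing+\sqrt{1-s}\,f_{\sigma_c}\big).
$$

Given $(c,w)$, replace the factor of $\phi_s(w)$ at $c$ by $s^{-1/2}f_\varnothing$, and call the result $\gamma_s$. Its norm is $s^{-1/2}$. Its inner product with $\phi_s(\sigma)$ is $s^\nu$, where $\nu$ counts the nodes $c'\ne c$ of depth $d_j$ with $\sigma_{c'}\ne w_{c'}$. Note that $\nu=0$ exactly when $\sigma\in S(c,w)$.

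Put $\pi_i=|\lambda_i|s_i^{-1/2}/\Lambda$. The vectors

$$
\bigoplus_i\sqrt{\pi_i}\,\phi_{s_i}(\sigma)\qquad\text{and}\qquad\bigoplus_i\lambda_i\pi_i^{-1/2}\gamma_{s_i}
$$

have norms $1$ and $\Lambda$, and inner product $\sum_i\lambda_is_i^\nu$. This handles one depth.

Finally, let $\phi(\sigma)$ be the direct sum of the unit vectors for the $\ell+1$ depths and of $e_\sigma$, divided by $\sqrt{\ell+2}$. Place each testing vector in its own summand and multiply it by $\sqrt{\ell+2}$. The last summand represents singletons exactly and ensures linear independence. ■

**Proof of Theorem 7** Take

$$
\ell=\lceil(K/D)^{2/3}\rceil\le T/2,\qquad r=\lceil\log_2(4/D)\rceil\ge2,\qquad\epsilon=\frac1{6r\sqrt{\ell+2}}.
$$

Restrict the construction of Lemma 5 to $x(U)=1$, and identify $x$ with $y=\sum_\sigma x_\sigma\phi(\sigma)$. Let $H=H^*$ be the resulting polytope.

Each loss has the form $1-x(S)$, or is a maximum of expressions $x(S)-x(\{w'\})$. Replace every $x(S)$, including singletons, by $\langle\gamma_S,y\rangle$. This changes each loss by at most $2^{-r}$ and makes it convex and $(1/\epsilon)$-Lipschitz in $y$. Now add $1$ to the loss and multiply by $\epsilon$. The result is $1$-Lipschitz and takes values in $[0,1]$.

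Keep the same processes. The two losses that can occur at time $T+1$ were represented exactly, so the excess risk is $\epsilon(1-x_w)/2$. By the argument for Lemma 5(iii), every learner has, for some $w$, expected excess risk at least

$$
\epsilon/4\ge c_0(D/K)^{1/3}/\log(4/D).
$$

By Lemma 5(ii), the discrepancy of the new problem satisfies

$$
\operatorname{disc}_K(\mathbf u)\le\epsilon\Big(\frac{10K}\ell+2^{-r}\Big)\le\frac{10K}{12\,\ell^{3/2}}+\frac D{48}\le D.\qquad\blacksquare
$$
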